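\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\parlabel}[1]{\par\medskip\noindent\textbf{\textit{#1.}}\quad}

\title{Local Minimax Change-Point Detection\\ with One-Step Drift Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax theorems for online change-point detection have two parts. The upper
bound concerns one procedure, while the lower bound must cover every alarm
rule. We give a short proof of a recent local minimax theorem for persistent
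Laplacian features, in which the optimal delay has the order of the logarithm
of the average run length divided by the squared ridge-whitened separation.
The main simplification is in the lower bound. For any alarm rule, consider the
expected time to alarm if the change were to occur now. One application of
Jensen's inequality shows that a bounded exponential of this quantity drifts
upward when there is no change. This limits the average run length explicitly
in terms of the worst-case delay and the Kullback--Leibler divergence. The
argument involves one observation at a time. It needs no time blocks,
concentration inequality, or optimal stopping theory. The same drift principle
gives the bounds for the cumulative sum procedure, and the theorem follows with
its original constants.
\end{abstract}

\section{Introduction}

An online detector should run for a long time when nothing changes and stop
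soon after a change. The first requirement is measured by the average run length
(ARL), $\E_\infty\tau$. The second is measured by the worst-case delay
$\bar d(\tau)$ of \citet{lorden}. For two fixed distributions with
Kullback--Leibler divergence $I$, the best delay at a large ARL $\A$ is
asymptotic to $\log\A/I$. It is attained by the cumulative sum (CUSUM)
procedure of \citet{page}.

\citet[Theorem~1]{nieyue} proved a local version of this result for persistent
Laplacian (PL) features. In their model, $I$ tends to zero as $\A$ grows, and
the delay is expressed through a ridge-whitened separation. The longest part of
their proof is the lower bound. It chooses a block length and finds a block on
which a false alarm is conditionally unlikely. It then shows that the block
log-likelihood ratio concentrates, changes measure on the concentration event,
and controls the resulting remainders.

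We replace this whole argument by the inequality
\begin{equation}\label{eq:key}
    1+s\,\E_\infty\tau\;\le\;\exp\{(I+s)\,\bar d(\tau)\},
    \qquad s>0,
\end{equation}
which holds for every alarm time $\tau$. Its proof consists of a first-step
recursion, Jensen's inequality for one observation, and a telescoping sum. There
is no remainder term, so letting the post-change distribution vary with $\A$
takes no further work. The choice $s=I^2$ gives the local lower bound. The same
telescoping sum gives the two CUSUM bounds. We prove the theorem in full and use
no earlier result on sequential detection.

\section{Related Work}

\parlabel{Lower bounds under an ARL constraint}
Earlier proofs follow three routes. \citet{lorden} split the data into cycles
and applied Wald's bound on the expected sample size of a sequential test.
\citet{moustakides} proved that CUSUM is exactly optimal by solving an optimal
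stopping problem, and \citet{ritov} gave a Bayesian proof. This second route
also requires an evaluation of the CUSUM delay and ARL. \citet{lai} combined a
block of small false-alarm probability with a change of measure and a law of
large numbers. \citet{ram} and \citet{nieyue} use this third route. All three
routes analyse likelihood ratios accumulated over many observations. The proof
of \eqref{eq:key} uses the likelihood ratio of a single observation.

\parlabel{Explicit bounds and vanishing changes}
\citet{yakir} related detection time to the probability of a false alarm. The
closest statement to \eqref{eq:key} that we know is
\citet[Proposition~4.7]{ramdas}. It has the form
$\log\A\le\Gamma\mu+\log\mu+1$, where $\mu$ is a mean delay and $\Gamma$ is an
information rate, and its proof has a free parameter similar to $s$. That result
allows composite pre-change classes. However, it assumes
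$\PP_\infty(\tau\le t)\le t/\A$ for all $t$, which the ARL constraint does not
imply. For two known distributions, \eqref{eq:key} with $s=1/\bar d(\tau)$ gives
a bound of the same form from the ARL constraint alone.
\citet{ramtinC,ramtinD} analysed the CUSUM delay when the change vanishes as
$\A$ grows. Corollary~\ref{cor:regimes} below concerns the same regime, and we
claim no priority for its rates.

\parlabel{Drift arguments}
Our tools are standard. Lemma~\ref{lem:drift} is the additive drift principle
\citep{heyao}, and exponential potentials for hitting times appear in
\citet{hajek}. Our Jensen step is the easy half of the variational formula for
relative entropy \citep{dv}. The CUSUM bounds in Proposition~\ref{prop:cusum}
are classical \citep{lorden}. We prove them by drift versions of Wald's identity
and of the Shiryaev--Roberts martingale argument; for the latter, see also
\citet{shin}. Lemma~\ref{lem:local} is the Taylor calculation of
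\citet{nieyue}, reduced to the limits that are needed. Our contribution is to
apply the drift principle to an exponential of the remaining delay of an
arbitrary alarm rule. We have not found this argument in earlier work.

\section{Method}

\subsection{Online Monitoring and the CUSUM Statistic}
\label{sec:setup}

Let $\X$ be a finite set, and let $P_0\ne Q$ be strictly positive probability
mass functions on $\X$. Write
\[
    \ell(x)=\log\frac{Q(x)}{P_0(x)},
    \qquad
    I=\KL(Q\|P_0)=\sum_xQ(x)\ell(x),
    \qquad
    b=\max_x\ell(x).
\]
Then $b\ge I>0$. The observations $X_1,X_2,\ldots$ are independent. Under
$\PP_\nu$, they have law $P_0$ before time $\nu$ and law $Q$ from time $\nu$
onward. Under $\PP_\infty$, they all have law $P_0$.

Let $\F_t=\sigma(X_1,\ldots,X_t)$, with $\F_0$ trivial. An alarm time is an
$(\F_t)$-stopping time $\tau$ with values in $\{1,2,\ldots,\infty\}$. Its ARL
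and Lorden delay are
\[
    \mathrm{ARL}_0(\tau)=\E_\infty\tau,
    \qquad
    \bar d(\tau)=\sup_{\nu\ge1}\operatorname*{ess\,sup}
    \E_\nu\bigl[(\tau-\nu+1)_+\mid\F_{\nu-1}\bigr].
\]
A \emph{history} is a word $w\in\X^t$ with $t\ge0$, and $wx$ is its extension by
$x\in\X$. Every history has positive probability. Hence the essential supremum
is a maximum over all histories of length $\nu-1$.

The oracle CUSUM statistic and its alarm time are
\[
    S_0=0,
    \qquad
    S_t=\max\{0,S_{t-1}+\ell(X_t)\},
    \qquad
    \tau_\eta=\inf\{t\ge1:S_t\ge\eta\}.
\]

\subsection{Remaining Delay and Drift}

Fix an alarm time $\tau$ with $d=\bar d(\tau)<\infty$. Its \emph{remaining
delay} at time $t$ is
\[
    D_t=\E_{t+1}\bigl[(\tau-t)_+\mid\F_t\bigr].
\]
This is the expected wait for the alarm if all future observations have law
$Q$. Lorden's criterion says that $D_t\le d$ on every history.

The drift of a process is the conditional mean of its next increment. Each bound
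in this paper comes from adding up one of the following drifts until the alarm.
The entries are verified in Appendix~\ref{app:main}.

\begin{center}
\begin{tabular}{llll}
\toprule
Bound & Process & Law of the data & Drift before the alarm\\
\midrule
Minimax lower bound & $\exp\{(I+s)(d-D_t)\}$ & $P_0$ & at least $s$\\
CUSUM ARL & $\exp\{S_{t-1}+\ell(X_t)\}$ & $P_0$ & at most $1$\\
CUSUM delay & $S_t$ & $Q$ & at least $I$\\
\bottomrule
\end{tabular}
\end{center}

\section{Theory}

\subsection{Local Model and Separation}
\label{sec:local}

We use the model of \citet[Section~4.1]{nieyue}. There, $X_t$ is the PL feature
vector of a window of data. It takes values in a finite set
$\X\subset\mathbb R^p$ on which $P_0$ is positive. No other property of the
feature matters here, so we allow any such $\X$ and $P_0$ and omit their feature
label $\Phi$.

For $\theta\in\mathbb R^p$, let
\[
    P_\theta(x)=P_0(x)\,e^{\theta^\top x-\psi(\theta)},
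    \qquad
    \psi(\theta)=\log\sum_xP_0(x)\,e^{\theta^\top x}.
\]
Denote the mean and covariance of $P_\theta$ by $\mu_\theta$ and
$\Sigma_\theta$. For a fixed $\rho>0$, the ridge-whitened separation is
\[
    \gamma_\rho(\theta)=
    \Bigl\|\Bigl(\frac{\Sigma_0+\Sigma_\theta}{2}+\rho\,\Id\Bigr)^{-1/2}
    (\mu_\theta-\mu_0)\Bigr\|_2.
\]
Put $G_\rho=\Sigma_0(\Sigma_0+\rho\,\Id)^{-1}\Sigma_0$, and fix
$h\in\mathbb R^p$ with $h^\top G_\rho h>0$. Writing $\lambda_{\min}^+$ for the
least positive eigenvalue, set
\[
    \theta_n=\frac{h}{\sqrt n},
    \quad
    I_{h,n}=\KL(P_{\theta_n}\|P_0),
    \quad
    \kappa_\rho(h)=\frac{h^\top\Sigma_0h}{h^\top G_\rho h},
    \quad
    C_\rho=1+\frac{\rho}{\lambda_{\min}^+(\Sigma_0)}.
\]
Since $\Sigma_0h\ne0$, the function $h^\top x$ is not constant on $\X$. Thus
$P_{\theta_n}\ne P_0$, and Section~\ref{sec:setup} applies with
$Q=P_{\theta_n}$. We write $\bar d_{\theta_n}$ for the corresponding delay. The
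local minimax risk is
\[
    R_{n,\A}(h)=\inf\{\bar d_{\theta_n}(\tau):\E_\infty\tau\ge\A\}.
\]

\subsection{Oracle Detection Bounds}

The first two results hold for any pair $(P_0,Q)$ as in
Section~\ref{sec:setup}. The first restates \eqref{eq:key}.

\begin{proposition}\label{prop:lower}
For every alarm time $\tau$ and every $s>0$,
\[
    \bar d(\tau)\ge\frac{\log(1+s\,\E_\infty\tau)}{I+s}.
\]
\end{proposition}

\begin{proposition}\label{prop:cusum}
For every $\eta>0$,
\[
    \E_\infty\tau_\eta\ge e^\eta,
    \qquad
    \bar d(\tau_\eta)\le\frac{\eta+b}{I}.
\]
\end{proposition}

Given sequences $(n_k)$ and $(\A_k)$, write $I_k=I_{h,n_k}$,
$\gamma_k=\gamma_\rho(\theta_{n_k})$, and $\eta_k=\log\A_k$. Let
$\tau_{\eta_k}$ be the CUSUM alarm time for $Q=P_{\theta_{n_k}}$.

\begin{theorem}[Nie and Yue]\label{thm:main}
If $\A_k\to\infty$, $n_k\to\infty$, and $\log n_k=o(\log\A_k)$, then
\begin{align*}
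    \mathrm{ARL}_0(\tau_{\eta_k})&\ge\A_k,\\
    \bar d_{\theta_{n_k}}(\tau_{\eta_k})
    &\le\frac{2\log\A_k}{\gamma_k^2}\{1+o(1)\},\\
    R_{n_k,\A_k}(h)
    &\ge\frac{2}{\kappa_\rho(h)}\frac{\log\A_k}{\gamma_k^2}\{1+o(1)\}
    \ge\frac{2}{C_\rho}\frac{\log\A_k}{\gamma_k^2}\{1+o(1)\}.
\end{align*}
\end{theorem}

Appendix~\ref{app:main} proves both propositions and the theorem from the two
lemmas in Appendix~\ref{app:aux}. The original statement also assumes
$\log\A_k/I_k=o(\A_k)$. We do not use this condition, which follows from the
others because $I_k\asymp1/n_k$.

The next result is not needed for the theorem. It shows what other choices of
$s$ give when the growth of $n_k$ is unrestricted.

\begin{corollary}\label{cor:regimes}
If $\A_k\to\infty$ and $n_k\to\infty$, then
\[
    R_{n_k,\A_k}(h)\sim
    \begin{cases}
        \log(\A_kI_k)/I_k, & \text{when }\A_kI_k\to\infty,\\
        \A_k, & \text{when }\A_kI_k\to0.
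    \end{cases}
\]
\end{corollary}

Its proof, at the end of Appendix~\ref{app:main}, shows that
Proposition~\ref{prop:lower} is sharp to first order in both cases. Note that
$\log(\A_kI_k)=\log\A_k-\log n_k+O(1)$. In the first case, the lower bound with
constant $2/\kappa_\rho(h)$ in Theorem~\ref{thm:main} therefore holds exactly
when $\log n_k=o(\log\A_k)$.

\section{Discussion}

Lorden's criterion bounds the remaining delay on every history. The block
argument uses this fact at one selected change point, and it needs concentration
to control the observations that follow. The drift argument uses the fact at
every step and needs only the mean of $\ell$. As a result,
Proposition~\ref{prop:lower} replaces both the block-selection lemma and the
seven-step lower-bound proof of \citet[Lemma~5 and Proposition~4]{nieyue}.

It also replaces their separate argument for very weak changes. When
$\gamma_k^2\A_k=O(\log\A_k)$, their Proposition~7 gives a lower bound of order
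$\A_k^{1-\zeta}$ for each $\zeta\in(0,1)$. Taking $s=I_k$ and $a_k=\A_kI_k$
gives $R_{n_k,\A_k}(h)\ge\A_k\log(1+a_k)/(2a_k)$. Here $a_k=O(\log\A_k)$, and
$\log(1+a)/a$ decreases in $a$. The risk is therefore at least of the larger
order $\A_k\log\log\A_k/\log\A_k$.

The argument has two limits. First, it needs a bound on the delay after every
history. It does not by itself cover the averaged criterion of \citet{pollak},
which the block method does cover. Second, the first-step recursion needs the
conditional law of a post-change observation to be the same for every change
point. This holds in the model of Theorem~\ref{thm:main}, but it can fail for
changes that develop over time.

\begin{thebibliography}{99}

\bibitem[Donsker and Varadhan(1975)]{dv}
M.~D. Donsker and S.~R.~S. Varadhan. Asymptotic evaluation of certain Markov
process expectations for large time, I. \emph{Comm. Pure Appl. Math.},
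28:1--47, 1975.

\bibitem[Hajek(1982)]{hajek}
B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with
applications. \emph{Adv. Appl. Probab.}, 14:502--525, 1982.

\bibitem[He and Yao(2001)]{heyao}
J.~He and X.~Yao. Drift analysis and average time complexity of evolutionary
algorithms. \emph{Artificial Intelligence}, 127:57--85, 2001.

\bibitem[Lai(1998)]{lai}
T.~L. Lai. Information bounds and quick detection of parameter changes in
stochastic systems. \emph{IEEE Trans. Inform. Theory}, 44:2917--2929, 1998.

\bibitem[Lorden(1971)]{lorden}
G.~Lorden. Procedures for reacting to a change in distribution.
\emph{Ann. Math. Statist.}, 42:1897--1908, 1971.

\bibitem[Moustakides(1986)]{moustakides}
G.~V. Moustakides. Optimal stopping times for detecting changes in
distributions. \emph{Ann. Statist.}, 14:1379--1387, 1986.

\bibitem[Nie and Yue(2026)]{nieyue}
S.~Nie and Y.~Yue. Online change-point detection with persistent Laplacian
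features. arXiv:2607.08635, 2026.

\bibitem[Page(1954)]{page}
E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41:100--115, 1954.

\bibitem[Pollak(1985)]{pollak}
M.~Pollak. Optimal detection of a change in distribution. \emph{Ann. Statist.},
13:206--227, 1985.

\bibitem[Ram and Ramdas(2026)]{ram}
A.~Ram and A.~Ramdas. Asymptotically optimal sequential change detection for
bounded means. arXiv:2602.05272, 2026.

\bibitem[Ramdas(2026)]{ramdas}
A.~Ramdas. A complete characterization of sequential testability and change
detectability in i.i.d.\ models. arXiv:2609.05752, 2026.

\bibitem[Ramtin et~al.(2025)]{ramtinC}
A.~R. Ramtin, P.~Nain, and D.~Towsley. Quickest change detection in
continuous-time in presence of a covert adversary. arXiv:2509.17778, 2025.

\bibitem[Ramtin et~al.(2026)]{ramtinD}
A.~R. Ramtin, P.~Nain, and D.~Towsley. Quickest change detection in
discrete-time in presence of a covert adversary. arXiv:2601.20022, 2026.

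\bibitem[Ritov(1990)]{ritov}
Y.~Ritov. Decision theoretic optimality of the CUSUM procedure.
\emph{Ann. Statist.}, 18:1464--1469, 1990.

\bibitem[Shin et~al.(2024)]{shin}
J.~Shin, A.~Ramdas, and A.~Rinaldo. E-detectors: a nonparametric framework for
sequential change detection. \emph{New England J. Statist. Data Sci.},
2:229--260, 2024.

\bibitem[Yakir(1996)]{yakir}
B.~Yakir. A lower bound on the ARL to detection of a change with a probability
constraint on false alarm. \emph{Ann. Statist.}, 24:431--435, 1996.

\end{thebibliography}

\appendix

\section{Auxiliary Theoretical Results}
\label{app:aux}

\begin{lemma}\label{lem:drift}
Let $(Y_t)_{t\ge0}$ be an integrable process adapted to a filtration
$(\mathcal G_t)$, let $\tau$ be a stopping time, and let $c\in\mathbb R$.
Suppose that $\E(Y_{t+1}\mid\mathcal G_t)\ge Y_t+c$ on $\{\tau>t\}$ for every
$t\ge0$. Then, for every integer $N\ge1$,
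\[
    \E Y_{\tau\wedge N}\ge\E Y_0+c\,\E(\tau\wedge N).
\]
The statement also holds with both inequalities reversed.
\end{lemma}

\begin{proof}
Take expectations in
$Y_{\tau\wedge N}-Y_0=\sum_{t=0}^{N-1}\mathbf 1\{\tau>t\}(Y_{t+1}-Y_t)$.
Condition the $t$th term on $\mathcal G_t$, and use
$\sum_{t=0}^{N-1}\PP(\tau>t)=\E(\tau\wedge N)$.
\end{proof}

\begin{lemma}\label{lem:local}
In the model of Section~\ref{sec:local}, $1\le\kappa_\rho(h)\le C_\rho$ and, as
$n\to\infty$,
\[
    nI_{h,n}\to\tfrac12h^\top\Sigma_0h>0,
    \qquad
    n\gamma_\rho^2(\theta_n)\to h^\top G_\rho h.
\]
In particular, $I_{h,n}\sim\kappa_\rho(h)\gamma_\rho^2(\theta_n)/2$.
\end{lemma}

\begin{proof}
Both $\Sigma_0$ and $G_\rho$ vanish on $\ker\Sigma_0$. On an eigenspace of
$\Sigma_0$ with eigenvalue $\lambda>0$, we have
$\Sigma_0=(1+\rho/\lambda)G_\rho$. Hence
$h^\top G_\rho h\le h^\top\Sigma_0h\le C_\rho\,h^\top G_\rho h$.

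Because $\X$ is finite, $\psi$ is smooth, with $\psi(0)=0$,
$\nabla\psi(\theta)=\mu_\theta$, and $\nabla^2\psi(\theta)=\Sigma_\theta$. As
$\theta\to0$, it follows that $\Sigma_\theta\to\Sigma_0$ and
\begin{equation}\label{eq:taylor}
    \mu_\theta=\mu_0+\Sigma_0\theta+o(\|\theta\|_2),
    \qquad
    \psi(\theta)=\theta^\top\mu_0+\tfrac12\theta^\top\Sigma_0\theta
    +o(\|\theta\|_2^2).
\end{equation}
Substituting these into $I_{h,n}=\theta_n^\top\mu_{\theta_n}-\psi(\theta_n)$
gives the first limit. Since $\sqrt n(\mu_{\theta_n}-\mu_0)\to\Sigma_0h$,
continuity of matrix inversion at $\Sigma_0+\rho\,\Id$ gives the second.
\end{proof}

\section{Proofs of the Main Results}
\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We may assume that $d=\bar d(\tau)<\infty$.

\parlabel{First-step recursion}
For $w\in\X^t$, let $D(w)$ be the mean of $(\tau-t)_+$ when $w$ is followed by
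independent draws from $Q$. This is the conditional delay for $\nu=t+1$, so
$0\le D(w)\le d$. If $\tau>t$ on $w$, then $(\tau-t)_+=1+(\tau-t-1)_+$.
Conditioning on the next draw gives
\begin{equation}\label{eq:first}
    \sum_xQ(x)D(wx)=D(w)-1.
\end{equation}

\parlabel{Drift under no change}
Put $\beta=I+s$. For every history $w$, set $Y(w)=e^{\beta\{d-D(w)\}}$, so that
$1\le Y(w)\le e^{\beta d}$. If $\tau>t$ on $w\in\X^t$, then the identity
$P_0=Qe^{-\ell}$, Jensen's inequality, and \eqref{eq:first} give
\begin{align*}
    \sum_xP_0(x)Y(wx)
    &=\sum_xQ(x)\,e^{\beta\{d-D(wx)\}-\ell(x)}\\
    &\ge e^{\beta\{d-D(w)+1\}-I}
    =e^sY(w)\ge Y(w)+s.
\end{align*}
Apply Lemma~\ref{lem:drift} to $Y_t=Y(X_1,\ldots,X_t)$ under $\PP_\infty$. It
yields $e^{\beta d}\ge1+s\,\E_\infty(\tau\wedge N)$. Let $N\to\infty$ and take
logarithms.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cusum}]
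Write $\tau=\tau_\eta$.

\parlabel{Run length}
We may assume that $\E_\infty\tau<\infty$. Let $V_0=0$ and
$V_t=\exp\{S_{t-1}+\ell(X_t)\}$ for $t\ge1$. Since
$\sum_xP_0(x)e^{\ell(x)}=1$,
\[
    \E_\infty(V_{t+1}\mid\F_t)=e^{S_t}=\max\{1,V_t\}\le V_t+1.
\]
At the alarm, $S_\tau\ge\eta>0$, so $V_\tau=e^{S_\tau}\ge e^\eta$.
Lemma~\ref{lem:drift} gives
$e^\eta\,\PP_\infty(\tau\le N)\le\E_\infty V_{\tau\wedge N}\le\E_\infty\tau$.
The probability on the left tends to one as $N\to\infty$.

\parlabel{Delay}
Work under $\PP_\nu$, conditionally on a history of length $\nu-1$. If the alarm
has already occurred, the delay is zero. Otherwise, set $\sigma=\tau-\nu+1$ and
$Y_t=S_{\nu-1+t}\ge0$. Since $Y_{t+1}\ge Y_t+\ell(X_{\nu+t})$, the drift of $Y$
is at least $I$. The process is below $\eta$ before time $\sigma$ and rises by
at most $b$ in one step. Lemma~\ref{lem:drift} therefore gives
$I\,\E(\sigma\wedge N)\le\E Y_{\sigma\wedge N}\le\eta+b$. Let $N\to\infty$, and
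take the supremum over $\nu$ and the history.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The ARL bound is trivial if $\A_k\le1$ and follows from
Proposition~\ref{prop:cusum} otherwise. Thus $\tau_{\eta_k}$ satisfies the
constraint in the minimax risk. Let $b_k$ be the value of $b$ for
$Q=P_{\theta_{n_k}}$. For large $k$, Proposition~\ref{prop:lower} with $s=I_k^2$
and Proposition~\ref{prop:cusum} give
\[
    \frac{\log\A_k+2\log I_k}{I_k(1+I_k)}
    \le R_{n_k,\A_k}(h)
    \le\bar d_{\theta_{n_k}}(\tau_{\eta_k})
    \le\frac{\log\A_k+b_k}{I_k}.
\]
Since $\theta_{n_k}\to0$ and $\X$ is finite, $b_k\to0$. By
Lemma~\ref{lem:local}, $I_k\to0$ and $\log I_k=-\log n_k+O(1)=o(\log\A_k)$.
Both ends of the chain are therefore asymptotic to
\[
    \frac{\log\A_k}{I_k}\sim\frac{2}{\kappa_\rho(h)}\frac{\log\A_k}{\gamma_k^2}.
\]
The stated bounds follow from $1\le\kappa_\rho(h)\le C_\rho$.
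\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
Suppress the index $k$, and write $a=\A I$ and $R=R_{n,\A}(h)$.

\parlabel{The case $a\to0$}
Proposition~\ref{prop:lower} with $s=\sqrt{I/\A}$ gives
\[
    R\ge\A\,\frac{\log(1+\sqrt a)}{\sqrt a\,(1+\sqrt a)}\sim\A.
\]
The constant alarm time $\lceil\A\rceil$ shows that $R\le\lceil\A\rceil$.

\parlabel{The case $a\to\infty$}
Proposition~\ref{prop:lower} with $s=I/\log a$ gives
\[
    R\ge\frac{\log(1+a/\log a)}{I\,(1+1/\log a)}\sim\frac{\log a}{I}.
\]
For the upper bound, let
$J=\KL(P_0\|P_{\theta_n})=\psi(\theta_n)-\theta_n^\top\mu_0$. By
\eqref{eq:taylor}, $J\sim I$. We use the function $\phi(r)=e^r-r-1$ from the
classical ARL formula for the Brownian CUSUM \citep[see][]{ramtinC}. Since
$\phi\ge0=\phi(0)$,
\[
    \E_\infty\{\phi(S_{t+1})\mid\F_t\}
    \le\sum_xP_0(x)\,\phi\bigl(S_t+\ell(x)\bigr)=\phi(S_t)+J.
\]
The function $\phi$ increases on $[0,\infty)$. For $\eta>0$,
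Lemma~\ref{lem:drift} therefore gives
$\phi(\eta)\,\PP_\infty(\tau_\eta\le N)\le J\,\E_\infty\tau_\eta$. As in the
proof of Proposition~\ref{prop:cusum}, this implies
$\E_\infty\tau_\eta\ge\phi(\eta)/J$. Take $\eta=\log(2\A J)$. Since
$\A J\to\infty$, we have $\phi(\eta)\ge\A J$ for large $k$, so $\tau_\eta$
satisfies the ARL constraint. Proposition~\ref{prop:cusum} and $b\to0$ now give
$R\le(\eta+b)/I\sim(\log a)/I$.
\end{proof}

\end{document}
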